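# A Common Potential and a Łojasiewicz Inequality for Saddle Point Perturbation Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Saddle point methods that use subgradients at perturbed points have no objective function to decrease, and their iteration maps need not be nonexpansive. We show that one function, depending only on the problem, can replace the objective. For every solvable maximal monotone inclusion and every method satisfying two relative-error conditions, this potential bounds the weighted sum of all future gaps, up to a constant factor and a memory term. For finite-dimensional problems that are semialgebraic, or definable in any o-minimal structure, the potential satisfies a Łojasiewicz inequality.

On such problems the gaps of the Kallio–Ruszczyński method, with gradient or proximal perturbations, satisfy $\sum E_k^{3/2}<\infty$, and the exponent is best possible. Every method of the class with stepsizes bounded away from zero has a trajectory of finite length, almost surely if it is randomized. For Lipschitz operators and the usual constant stepsizes, the last iterates of the extragradient and optimistic gradient methods have residual $o(1/k)$. The constants in these rates depend on the problem, and definability cannot be omitted.

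**Key words:** Saddle point, perturbation method, extragradient method, Łojasiewicz inequality, finite length.

## 1. Introduction

Let $Z=X\times Y\subset R^n$ be a product of closed convex sets, and let $L(x,y)$ be finite, convex in $x$ and concave in $y$. For $z=(x,y)$ and $\zeta=(\xi,\eta)$ put $\psi(z,\zeta)=L(x,\eta)-L(\xi,y)$. We study how fast iterative methods find a *saddle point*, that is, a point $z^*\in Z$ with

$$\psi(z^*,\zeta)\le 0\quad\text{for all }\zeta\in Z. \tag{1.1}$$

Such a point is assumed to exist.

The proximal point method (see Rockafellar [15]) solves a regularized saddle point problem at every step. Kallio and Ruszczyński [10] avoid these subproblems. At $z^k$ they choose a perturbed point $\zeta^k\in Z$, compute the gap $E_k=\psi(z^k,\zeta^k)$, and take a subgradient $g^k$ of $\psi(\cdot,\zeta^k)$ at $z^k$. The direction $d^k$ is the projection of $-g^k$ on a closed convex cone containing $Z-z^k$, and

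$$z^{k+1}=[z^k+\tau_kd^k]_Z,\qquad \tau_k=\gamma E_k/\|d^k\|^2,\qquad 0<\gamma<2. \tag{1.2}$$

The extragradient method of Korpelevich [11] and the optimistic gradient method of Popov [13] also use perturbed points.

Convergence of these methods is proved through the decrease of the distance to a solution, which gives square summability of the steps. Cai, Oikonomou and Zheng [6] obtain a last-iterate residual $O(k^{-1/2})$ for the last two methods. This matches the lower bound of Golowich et al. [8], whose hard problem changes with $k$. Under a Hölder error bound with exponent $\theta$, the distance argument gives the rate $k^{-\theta/(2-2\theta)}$; see Borwein, Li and Tam [5] for averaged iterations.

Much more is known in minimization. The Łojasiewicz gradient inequality, extended by Kurdyka [12] to o-minimal structures, yields finite length and sharp rates. Attouch, Bolte and Svaiter [2] showed that it does so for a whole class of descent methods at once. Their argument rests on an objective function, which (1.1) lacks. One also cannot argue by comparing two trajectories of the same method. The extragradient map need not be nonexpansive (Gorbunov, Loizou and Gidel [9]), and (1.2) need not even be continuous.

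Our purpose is to build such a theory for saddle points. We introduce a potential $\Phi$, show that it governs all methods of a broad class, and prove a Łojasiewicz inequality for it on definable problems. The main consequences are as follows.

| Setting | Known in general | Definable problems |
|---|---|---|
| Method (1.2), gradient or proximal perturbations | $\sum E_k^2<\infty$ | $\sum E_k^{3/2}<\infty$ |
| Methods of Section 2, stepsizes bounded below | square-summable steps | summable steps |
| The same, deterministic, with error bound exponent $\theta<1$ | distance $O(k^{-\theta/(2-2\theta)})$ | $O(k^{-\theta/(1-\theta)})$ |
| Extragradient and optimistic gradient, Lipschitz operator | last residual $O(k^{-1/2})$ | $o(k^{-1})$ |

Only the problem has to be definable. The choices made by the method need not be, and the method may use memory or random sampling.

Section 2 describes the class of methods. Section 3 contains the theorems, and Section 4 proves the Łojasiewicz inequality. Examples are treated in Section 5, and sharpness in Section 6.

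We write $[\cdot]_Z$ for the projection on $Z$ and $N_Z$ for the normal cone. *Definable* refers to a fixed o-minimal structure on the real field. This covers semialgebraic data, as well as data built with exponentials and logarithms. The letter $C$ denotes constants that may change from line to line.

## 2. The methods

Let $A$ be a maximal monotone operator on $R^n$ whose set of zeros $S$ is nonempty. Problem (1.1) corresponds to

$$A(x,y)=\partial_xL(x,y)\times\partial_y(-L)(x,y)+N_Z(x,y),$$

which is definable when $L$, $X$ and $Y$ are.

Put $J=(I+A)^{-1}$ and $F=I-J$. Then $F(z)\in A(Jz)$, the zeros of $F$ form $S$, and both maps are nonexpansive [15]. Monotonicity also gives

$$\|F(z)-F(z')\|^2\le q(z,z')\le\|z-z'\|^2-\|Jz-Jz'\|^2, \tag{2.1}$$

where $q(z,z')=\langle z-z',F(z)-F(z')\rangle$. The sequence $\|F(J^mz)\|$ is nonincreasing. We define the *potential*

$$\Phi(z)=\sum_{m=0}^\infty\|F(J^mz)\|^2\le \operatorname{dist}(z,S)^2 .$$

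If $A=\partial f$ and $f_1$ is the Moreau envelope of $f$, then $\Phi/2\le f_1-\min f\le\Phi$. So $\Phi$ generalizes the objective error. The methods never compute it.

A method generates iterates $z^k$, perturbed points $\zeta^k$, stepsizes $\tau_k>0$, gaps $e_k\ge0$ and memory terms $\beta_k\ge0$. We consider infinite sequences and write

$$V_k(w)=\tfrac12\|z^k-w\|^2+\beta_k,\qquad t_k=\sum_{j<k}\tau_j,\qquad \Sigma_k=\sum_{j\ge k}\tau_je_j .$$

Two conditions are imposed, with a constant $\kappa\ge4$.

**(A1)** For all $k$, all $w$ and all $v\in A(w)$,
$$V_{k+1}(w)\le V_k(w)-\tau_k\langle v,\zeta^k-w\rangle-\tau_ke_k .$$

**(A2)** For all $k$, we have $\tau_k\le\kappa$ and
$$\|z^k-\zeta^k\|^2+\|F(z^k)\|^2+\beta_k\le\kappa e_k .$$

The usual convergence proof uses (A1) only with $w=z^*\in S$ and $v=0$. This shows that $V_k(z^*)$ is nonincreasing and that $\Sigma_0\le V_0(z^*)$.

A *randomized* method draws one of finitely many outcomes at each step. The quantities with index $k$ are determined by the first $k$ draws, and the stepsizes are not random. The left side of (A1) and the sum $\Sigma_k$ are then replaced by their conditional expectations $\mathbb E_k$ given these draws.

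## 3. Convergence

The first theorem needs no definability, and its proof is valid in any Hilbert space.

**Theorem 1.** *Under (A1)–(A2) there is $C_1$, depending only on $\kappa$, such that for all $k$*

$$\Sigma_k\le C_1\big(\Phi(z^k)+\beta_k\big).$$

*If $\tau_j\ge1/\kappa$ for all $j$, then also $\Phi(z^k)+\beta_k\le C_1\Sigma_k$.*

**Proof.** We test (A1) along a proximal trajectory, in the spirit of Bénilan's integral solutions [3].

It suffices to treat $k=0$, and we may assume $t_k\to\infty$. Indeed, to bound a partial sum of $\Sigma_0$ we may replace all later steps by proximal steps:
$$\tau_j=1,\quad z^{j+1}=\zeta^j=Jz^j,\quad \beta_{j+1}=0,\quad e_j=\tfrac12\|F(z^j)\|^2+\beta_j .$$
These satisfy (A1)–(A2).

For $v\in A(w)$, condition (A2) gives
$$-\langle v,\zeta^i-w\rangle\le\|v\|\sqrt{\kappa e_i}+\|v\|\,\|z^i-w\|\le\tfrac12e_i+\kappa\|v\|^2+V_i(w).$$
Induction in (A1) then yields, for $j\ge k$,

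$$V_j(w)+\kappa\|v\|^2+\tfrac12\sum_{i=k}^{j-1}\tau_ie_i\le\exp(t_j-t_k)\big(V_k(w)+\kappa\|v\|^2\big). \tag{3.1}$$

With $w=Jz^k$ and $v=F(z^k)$ we obtain

$$\|z^j-z^k\|^2\le Ce_k\qquad\text{if }0\le t_j-t_k\le\kappa+1. \tag{3.2}$$

For $t\in[t_k,t_{k+1})$ put $\zeta(t)=\zeta^k$ and $e(t)=e_k$. Let $z(t)$ and $V(t,w)$ interpolate $z^k$ and $V_k(w)$ linearly. By (3.2) and (A2),

$$\|z(a)-\zeta(t)\|^2\le C\big(e(a)+e(t)\big),\qquad a\le t\le a+1. \tag{3.3}$$

Let $w_m=J^mz^0$ and $v_m=w_{m-1}-w_m\in A(w_m)$, so that $\Phi(z^0)=\sum_{m\ge1}\|v_m\|^2$. We have the identity
$$V(a,w_m)-V(a,w_{m-1})=\langle v_m,z(a)-w_m\rangle-\tfrac12\|v_m\|^2 .$$
Adding (A1) for $(w_m,v_m)$, integrated over $[a,a+1]$, gives

$$V(a+1,w_m)-V(a,w_{m-1})+\tfrac12\|v_m\|^2+\int_a^{a+1}e(t)\,dt\le\int_a^{a+1}\langle v_m,z(a)-\zeta(t)\rangle\,dt. \tag{3.4}$$

Put $b=\|v_1\|^2+\beta_0$. For $s\in[0,1]$, (3.1) shows that $V(s,w_1)+\int_0^se(t)\,dt\le Cb$. Add to this the inequalities (3.4) with $a=s+m-2$, $m\ge2$, and integrate over $s\in[0,1]$. Since $\int_0^\infty e(t)\,dt=\Sigma_0$, the Cauchy–Schwarz inequality and (3.3) give

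$$\Sigma_0+\tfrac12\Phi(z^0)\le Cb+C\sqrt{\Phi(z^0)\,\Sigma_0}.$$

All terms are finite. The first assertion follows from $b\le\Phi(z^0)+\beta_0$. The second follows from $b\le\kappa e_0\le\kappa^2\Sigma_0$.

For a randomized method, (3.1) and (3.2) hold with $\mathbb E_k$ on the left. The points $w_m$ and the times $t_k$ are not random, so the rest of the proof holds in expectation. □

We do not know whether $\Phi$ is definable when $A$ is. Nevertheless it satisfies a Łojasiewicz inequality, with $F$ in the role of the gradient.

**Theorem 2.** *Let $A$ be definable, and let $B$ be a closed ball centered at $z^*\in S$.*

*(a) There is a nonincreasing function $h:(0,\infty)\to(0,\infty)$, integrable near $0$, such that*
$$h(\Phi(z))\,\|F(z)\|\ge1\qquad\text{for all }z\in B\setminus S .$$

*(b) For every $\theta\in(0,1)$ there is $C$ such that*
$$\Phi(z)\le C\,\|F(z)\|\big(\|z-z^*\|+\|F(z)\|^\theta\big)\qquad\text{for all }z\in B .$$

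The proof is given in Section 4. Together the two theorems yield the main result.

**Theorem 3.** *Let $A$ be definable and let (A1)–(A2) hold.*

*(a) We have $\sum_k\tau_k\sqrt{e_k}<\infty$. If $\inf_k\tau_k>0$, then $\sum_k\|z^{k+1}-z^k\|<\infty$ and $z^k$ converges to a point of $S$. For randomized methods these statements hold almost surely.*

*(b) Suppose that the method is deterministic, that $t_k\to\infty$, and that $\operatorname{dist}(z,S)\le K\|F(z)\|^\theta$ on a set containing the iterates, where $0<\theta<1$. Then $z^k$ converges to some $z^*\in S$, and*
$$\|z^k-z^*\|=O\big(t_k^{-\theta/(1-\theta)}\big),\qquad \min_{j<k}\sqrt{e_j}=O\big(t_k^{-1/(1-\theta)}\big).$$

For semialgebraic $A$ the error bound in (b) always holds with some $\theta$; see [5].

**Proof.** (a) Fix a ball $B$ as in Theorem 2, and suppose that $z^k\in B$ and $\Sigma_k>0$. By Theorem 1, either $\Phi(z^k)$ or $\beta_k$ is at least $\Sigma_k/(2C_1)$. Theorem 2(a) and (A2) therefore give $\tilde h(\Sigma_k)\sqrt{e_k}\ge1$, where
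$$\tilde h(s)=\sqrt\kappa\,\Big(h\big(s/(2C_1)\big)+\sqrt{2C_1/s}\Big).$$

The function $H(s)=\int_0^s\tilde h$ is finite, increasing and concave. Since $\mathbb E_k\Sigma_{k+1}=\Sigma_k-\tau_ke_k$, we have in all cases
$$\mathbb E_kH(\Sigma_{k+1})\le H(\Sigma_k-\tau_ke_k)\le H(\Sigma_k)-\tau_k\sqrt{e_k}\,\mathbf 1_{\{z^k\in B\}} .$$
Hence
$$\mathbb E\sum_k\tau_k\sqrt{e_k}\,\mathbf 1_{\{z^k\in B\}}\le H(\Sigma_0).$$
By (3.2), $\mathbb E_k\|z^{k+1}-z^k\|\le C\sqrt{e_k}$. So if $\inf\tau_k>0$, the steps taken from points of $B$ have finite expected total length.

The sequence $V_k(z^*)$ is a nonnegative supermartingale, so the iterates are almost surely bounded. Letting the radius of $B$ run through the integers proves both summability claims. If $\inf\tau_k>0$, then $e_k\to0$, and the limit lies in $S$ by (A2).

(b) Since $\Sigma_0<\infty$ and $t_k\to\infty$, we have $e_k\to0$ along a subsequence. By (A2), $V_k(z^*)\to0$ along a further subsequence for some $z^*\in S$. By monotonicity the whole sequence $V_k(z^*)$ tends to $0$.

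If $p$ is the projection of $z^k$ on $S$, then $\|z^*-p\|^2\le2V_k(p)$. Therefore $\|z^k-z^*\|\le2\operatorname{dist}(z^k,S)+\sqrt{2\beta_k}$. As $\beta_k$ is bounded, the error bound and (A2) give

$$V_k(z^*)\le Ce_k^{\theta}. \tag{3.5}$$

Theorems 1 and 2(b) now yield $\Sigma_k\le Ce_k^{(1+\theta)/2}$. With $a=(1-\theta)/(1+\theta)$ this means that $\Sigma_k-\Sigma_{k+1}\ge c\tau_k\Sigma_k^{1+a}$ for some $c>0$. By convexity, $\Sigma_{k+1}^{-a}\ge\Sigma_k^{-a}+ac\tau_k$ as long as $\Sigma_{k+1}>0$. Thus $\Sigma_k=O(t_k^{-1/a})$.

For large $k$ let $m$ be the first index with $t_m\ge t_k/2$. Some $j\in[m,k)$ satisfies
$$e_j\le\frac{\Sigma_m}{t_k/2-\kappa}=O\big(t_k^{-2/(1-\theta)}\big).$$
It remains to use $V_k(z^*)\le V_j(z^*)$ and (3.5). □

## 4. The Łojasiewicz inequality

We now prove Theorem 2. Translate so that $z^*=0$, and write $B_r$ for the closed ball of radius $r$ about $0$. Then $J(B_r)\subset B_r$.

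We use the following facts from van den Dries [7]. Sets described by first-order formulas in definable data are definable; in particular $F$ is definable. A definable family of nonempty sets has a definable selection. A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces. In a definable family of such functions, the number of pieces is bounded independently of the parameters.

The proof has two ideas. A proximal trajectory that keeps its speed for too long must rotate with little damping. Monotonicity, however, does not let the frequency of such a rotation change unless its center moves, and bounded definable curves have finite length. The comparison of nearby scales is related to the regularizing effect found by Bénilan and Crandall [4] for homogeneous operators.

Put $\delta=(128(n+1))^{-2}$. A triple of points $(p_0,p_1,p_2)$ is an *$(\varepsilon,\rho)$-vortex* if

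$$\|F(p_i)\|\le\varepsilon,\qquad\|p_i-p_0\|\le\rho,\qquad|\langle p_1-p_0,F(p_2)-F(p_0)\rangle|\ge\delta\rho\varepsilon. \tag{4.1}$$

Its *damping* is $D=\sum_{i<j}q(p_i,p_j)$, and its *persistence* is $\Lambda=\rho^2\varepsilon/D$. By (2.1) and (4.1) we have $D\ge\delta^2\varepsilon^2$, so

$$\Lambda\le\rho^2/(\delta^2\varepsilon). \tag{4.2}$$

We also attach to the vortex its *center* $c=\frac13\sum p_i$, its *mean* $u=\frac13\sum F(p_i)$, and its *shape*
$$(b,g)=\big((p_2-p_0)/\rho,\ (F(p_2)-F(p_0))/\varepsilon\big).$$
Note that $\|b\|\le1$ and $\|g\|\le2$. The maxima of persistence used below are attained by compactness. They are taken to be $0$ when there is no vortex.

**Lemma 1.** *Suppose that for every $\nu\in[\nu_0,2\nu_0]$ an $(\varepsilon,\nu\varepsilon)$-vortex of persistence at least $\Lambda>0$ is given, where $\varepsilon=\varepsilon(\nu)\in[\varepsilon_0,Q\varepsilon_0]$. Let the center, mean and shape have finite total variations $\ell_c$, $\varepsilon_0\ell_u$ and $\ell_s$. If $\ell_s\le\delta/40$, then*
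$$\Lambda\le C(\nu_0\varepsilon_0+\ell_c\ell_u),$$
*where $C$ depends only on $n$ and $Q$.*

**Proof.** Take two of the vortices, and mark the second by primes. Put $a=(p_1-p_0)/\rho$, $f=(F(p_1)-F(p_0))/\varepsilon$ and $q_{ij}=q(p_i,p_j')\ge0$. Expanding the scalar products gives
$$\sum_{i,j}q_{ij}=D+D'+9\langle c-c',u-u'\rangle$$
and
$$q_{10}+q_{02}-q_{12}-q_{00}=\varepsilon\varepsilon'\big(\nu\langle a,g'\rangle+\nu'\langle b',f\rangle\big).$$
The second expression is at most the first in absolute value. When the two vortices coincide, this says that $\varepsilon^2\nu|\langle a,g\rangle+\langle b,f\rangle|\le2D$.

We insert both estimates into the identity
$$(\nu-\nu')\langle a,g\rangle=\big(\nu\langle a,g'\rangle+\nu'\langle b',f\rangle\big)-\nu'\big(\langle a,g\rangle+\langle b,f\rangle\big)+\nu\langle a,g-g'\rangle+\nu'\langle b-b',f\rangle .$$
Since $|\langle a,g\rangle|\ge\delta$, $\|a\|\le1$ and $\|f\|\le2$, we obtain

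$$\delta|\nu-\nu'|\le\frac{5D+D'+9\|c-c'\|\,\|u-u'\|}{\varepsilon_0^2}+6\nu_0\|(b,g)-(b',g')\|. \tag{4.3}$$

Divide $[\nu_0,2\nu_0]$ into $m$ equal parts. On at least one part, each of the three variations is at most $3/m$ times its total. Apply (4.3) to the endpoints of that part, using $D,D'\le4\nu_0^2Q^3\varepsilon_0^3/\Lambda$. With $\rho_0=\nu_0\varepsilon_0$ the result is
$$\frac\delta2\le\frac{24Q^3m\rho_0}{\Lambda}+\frac{81\ell_c\ell_u}{m\rho_0}.$$
For $m=1+\lfloor324\,\ell_c\ell_u/(\delta\rho_0)\rfloor$ the last term is at most $\delta/4$. Hence $\Lambda\le96Q^3m\rho_0/\delta$. □

**Lemma 2.** *Given a point $z$ and numbers $r,\ell,\varepsilon>0$, let $\Lambda(\nu)$ be the largest persistence of an $(\varepsilon,\nu\varepsilon)$-vortex lying in $B_r$ and within distance $\ell$ of $z$. There is $C$, depending only on $F$, such that for all $\eta\in(0,1)$ and all integers $P\ge1$,*
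$$\sum_{j=1}^P\Lambda(2^j)\le C\Big(2^P\varepsilon+\eta\ell+\eta^{-1}\max_{1\le j\le P}\Lambda(2^j)\Big).$$

**Proof.** Select a maximizing vortex definably in $(z,r,\ell,\varepsilon,\nu)$. The half-line $\nu>0$ splits into a bounded number of points and open intervals with the following property. On each interval either there is no vortex, or $\Lambda$ and all coordinates of the center, mean and shape are monotone.

Discard the boundedly many $j$ for which $[2^{j-1},2^{j+1}]$ does not lie in one such interval, and ignore those with $\Lambda(2^j)=0$. For each remaining $j$ we have $\Lambda(\nu)\ge\Lambda(2^j)$ on one of the intervals $[2^{j-1},2^j]$ and $[2^j,2^{j+1}]$. Let $\ell_c^j$, $\varepsilon\ell_u^j$ and $\ell_s^j$ be the variations on that interval. Monotonicity of the coordinates gives
$$\sum_j\ell_c^j\le C\ell,\qquad\sum_j(\ell_u^j+\ell_s^j)\le C .$$

Discard also the at most $C/\eta$ indices with $\ell_u^j>\eta$ or $\ell_s^j>\delta/40$. For the others, Lemma 1 with $Q=1$ gives $\Lambda(2^j)\le C(2^j\varepsilon+\eta\ell_c^j)$. Sum these bounds, and estimate each discarded term by the maximum. □

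The next lemma detects rotation. Let $u_0,\dots,u_{M-1}\in R^n$ with $M=2^P$, and let $u_I$ denote the average over an index set $I$. For an index $t$ and $1\le j\le P$, let $I$ be the dyadic block of length $2^j$ containing $t$, and let $I'$ and $I''$ be its halves. Put
$$T_j(t)=|\langle u_{I'},u_t-u_I\rangle|+|\langle u_{I''},u_t-u_I\rangle| .$$

**Lemma 3.** *If $\frac12\le\|u_t\|\le1$ for all $t$ and $\|\frac1M\sum_t u_t\|\le\frac14$, then*
$$\frac1M\sum_t\max_jT_j(t)>16\delta .$$

**Proof.** Put $\eta=1/(16(n+1))$ and $\mu=16\delta=\eta^2/4$, and suppose the average is at most $\mu$. By repeated halving, choose dyadic blocks $I_P\supset\dots\supset I_0$, with $|I_j|=2^j$, on each of which the average of $\max_jT_j$ is at most $\mu$. Let $w_j=u_{I_j}$.

For $i<j$, averaging $T_j$ over $I_i$ gives
$$|\langle u_{I_j'},w_i-w_j\rangle|+|\langle u_{I_j''},w_i-w_j\rangle|\le\mu .$$
The vector $w_j$ is the half-sum of $u_{I_j'}$ and $u_{I_j''}$, and $w_{j-1}-w_j$ is their half-difference up to sign. Therefore

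$$|\langle w_j,w_i\rangle-\|w_j\|^2|\le\mu/2\quad(i<j),\qquad\|w_{j-1}-w_j\|^2\le\mu/2. \tag{4.4}$$

The numbers $\|w_j\|^2$ thus pass from at least $1/4$ to at most $1/16$ in steps of size at most $\eta$. For $m=0,\dots,n$ let $j_m$ be the first index with $\|w_{j_m}\|^2\le\frac14-2m\eta$. Put $a_m=\|w_{j_m}\|^2$ and $a_{n+1}=0$. The indices $j_m$ increase, and $a_m-a_{m+1}\ge\eta$ for all $m$.

The matrix $(a_{\max(m,m')})_{m,m'=0}^n$ has the quadratic form
$$\sum_{m=0}^n(a_m-a_{m+1})(x_0+\dots+x_m)^2\ge\frac\eta4\|x\|^2 .$$
By (4.4), the Gram matrix of $w_{j_0},\dots,w_{j_n}$ differs from it in norm by at most $(n+1)\mu/2<\eta/4$. These $n+1$ vectors of $R^n$ are therefore linearly independent, a contradiction. □

**Lemma 4.** *Let $z\in B_r$, $\|F(z)\|\le\varepsilon$ and $s\ge\varepsilon>0$. Suppose that every $J^mz$ lies within distance $s$ of a point where $\|F\|\le\varepsilon/8$. Let $\Lambda^*$ be the largest persistence of an $(\varepsilon,\rho)$-vortex in $B_r$ with $\varepsilon\le\rho\le32s$. Then the number $N$ of indices $m\ge0$ with $\|F(J^mz)\|>\varepsilon/2$ satisfies*
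$$N\varepsilon\le C(s+\Lambda^*),$$
*where $C$ depends only on $F$.*

**Proof.** Write $z_m=J^mz$. The number $N$ is finite because $\Phi(z)<\infty$, and the indices counted are $0,\dots,N-1$. Choose $M=2^P$ with $16s\le M\varepsilon\le32s$. We may assume $N>2M$.

Let $0\le a\le N-M$. Comparison with the orbit of a nearby point where $\|F\|\le\varepsilon/8$ gives
$$\|z_a-z_{a+M}\|\le2s+M\varepsilon/8\le M\varepsilon/4 .$$
So Lemma 3 applies to $u_t=F(z_{a+t})/\varepsilon$ for at least $N/2$ values of $a$.

Fix $t$ and $j$, and put $\rho=2^j\varepsilon$. Let $I=[l_0,l_2)$ be the dyadic block of length $2^j$ containing $t$, and let $l_1$ be its midpoint. For $l\in\{l_0,l_1,l_2\}$ and $m\in I$, the triple $(z_{a+t},z_{a+l},z_{a+m})$ satisfies the first two conditions of (4.1). Let $\chi_{l,m}(a)$ be $1$ if it is an $(\varepsilon,\rho)$-vortex, and $0$ otherwise. Then
$$|\langle z_{a+l}-z_{a+t},\,u_m-u_t\rangle|\le\rho\big(\delta+2\chi_{l,m}(a)\big).$$
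Since $u_{I'}=2(z_{a+l_0}-z_{a+l_1})/\rho$ and $u_{I''}=2(z_{a+l_1}-z_{a+l_2})/\rho$, it follows that

$$T_j(t)\le8\delta+\frac8{|I|}\sum_{m\in I}\sum_l\chi_{l,m}(a). \tag{4.5}$$

By telescoping (2.1), the dampings of the triples $(z_{a+t},z_{a+l},z_{a+m})$ sum over $a$ to at most $3\rho^2$. Each vortex among them has damping at least $\rho^2\varepsilon/\Lambda(2^j)$, where $\Lambda(\cdot)$ is the function of Lemma 2 with $\ell=N\varepsilon$. Hence $\sum_a\chi_{l,m}(a)\le3\Lambda(2^j)/\varepsilon$.

By (4.5), $\max_jT_j(t)$ is at most $8\delta$ plus the sum over $j$ of the last term in (4.5). Average over $t$, sum over $a$, and use Lemma 3. This gives
$$4\delta N\varepsilon\le72\sum_{j=1}^P\Lambda(2^j)\le C\big(s+\eta N\varepsilon+\Lambda^*/\eta\big),$$
where the second inequality is Lemma 2. A sufficiently small fixed $\eta$ completes the proof. □

**Lemma 5.** *Let $0<\theta<1$ and $Q=2^{4/(1-\theta)}$. Suppose that for all small $\varepsilon>0$ an $(\varepsilon,\rho(\varepsilon))$-vortex is given, definably in $\varepsilon$, with center $c(\varepsilon)$ and persistence $\Lambda(\varepsilon)\ge\varepsilon^\theta$. Then there is $C$ such that for all small $\varepsilon_0$,*
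$$\inf_{[\varepsilon_0,Q\varepsilon_0]}\Lambda\le C\Big(\rho(Q\varepsilon_0)+\operatorname{var}\big(c;[\varepsilon_0,Q\varepsilon_0]\big)\Big).$$

**Proof.** By (4.2), $\nu(\varepsilon)=\rho(\varepsilon)/\varepsilon\ge\delta\varepsilon^{-(1-\theta)/2}$. The definable function $-\varepsilon\nu'(\varepsilon)/\nu(\varepsilon)$ has a limit, possibly infinite, as $\varepsilon\to0$. By l'Hôpital's rule this limit is at least $(1-\theta)/2$. So near $0$ the function $\nu$ is continuous and strictly decreasing, and $\nu(\varepsilon_0)\ge2\nu(Q\varepsilon_0)$.

The coordinates of the shape are bounded and eventually monotone, so their variation on $[\varepsilon_0,Q\varepsilon_0]$ tends to $0$. The coordinates of the mean are eventually monotone and bounded by $\varepsilon$, so the mean has variation at most $2nQ\varepsilon_0$ there. Take $\nu$ as the parameter and apply Lemma 1 with $\nu_0=\nu(Q\varepsilon_0)$. □

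**Proof of Theorem 2.** We may take $B=B_R$ with $R\ge1$.

(a) The set $K_\varepsilon=\{z\in B_R:\|F(z)\|\le\varepsilon\}$ is compact, contains $0$, and is mapped into itself by $J$. Put
$$s(\varepsilon)=\varepsilon+\max_{z\in K_\varepsilon}\operatorname{dist}(z,K_{\varepsilon/8}),$$
and select a maximizer $p(\varepsilon)$ definably. Then $s(\varepsilon)\le\varepsilon+\|p(\varepsilon)-p(\varepsilon/8)\|$. The coordinates of $p$ are bounded and eventually monotone, so $\sum_is(2^{-i})<\infty$.

Let $\Lambda^*(\varepsilon)$ be the quantity of Lemma 4 for $r=R$ and $s=s(\varepsilon)$. It is finite and definable. We claim that $\sum_i\Lambda^*(2^{-i})<\infty$. This is clear if $\Lambda^*(\varepsilon)\le\sqrt\varepsilon$ for all small $\varepsilon$. Otherwise $\Lambda^*(\varepsilon)>\sqrt\varepsilon$ for all small $\varepsilon$. In that case apply Lemma 5 to a definable selection of maximizing vortices, with $\theta=\frac12$, $Q=2^8$ and $\varepsilon_0=2^{-i}$. The right sides are summable in $i$, because $\rho\le32s$ and the center has finite variation near $0$. Since $\Lambda^*$ is eventually monotone, the claim follows.

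By Lemma 4 there are now numbers $a_i>0$, $i\ge0$, with $\sum a_i<\infty$ and the following property. Every orbit of $J$ in $B_R$ has at most $2^ia_i$ terms with $2^{-i-1}<\|F\|\le2^{-i}$. Hence, for $z\in B_R$,
$$\|F(z)\|\le2^{-m}\quad\text{implies}\quad\Phi(z)\le\phi_m:=\sum_{i\ge m}2^{-i}a_i .$$
Define $h=2^{m+1}$ on $(\phi_{m+1},\phi_m]$ for $m\ge0$, and $h=1$ on $(\phi_0,\infty)$. Then $h(\Phi(z))\|F(z)\|\ge1$ on $B_R\setminus S$, and $\int_0^{\phi_0}h=2\sum a_m<\infty$.

(b) If $\|F(z)\|>1$, the assertion follows from $\Phi(z)\le\|z\|^2$. For $\|F(z)\|\le1$ it becomes stronger as $\theta$ increases. We may therefore assume that $\theta$ is rational, so that $\varepsilon^\theta$ is definable.

For $0<\varepsilon\le1$ and $\varepsilon^\theta\le r\le R$, let $\Lambda^*(r,\varepsilon)$ be the quantity of Lemma 4 with $s=r$. We claim that

$$\Lambda^*(r,\varepsilon)\le Cr. \tag{4.6}$$

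By (4.2), the definable function $\sup_r\Lambda^*(r,\varepsilon)/r$ is at most $C/\varepsilon$. If (4.6) fails, it therefore tends to infinity as $\varepsilon\to0$. We can then select definably $r(\varepsilon)\in[\varepsilon^\theta,R]$ and a vortex in $B_{r(\varepsilon)}$ such that $\rho(\varepsilon)\le32r(\varepsilon)$ and $\Lambda(\varepsilon)/r(\varepsilon)\to\infty$.

By l'Hôpital's rule, the limit of $\varepsilon r'(\varepsilon)/r(\varepsilon)$ lies in $[0,\theta]$. So $r$ changes by a bounded factor on $[\varepsilon_0,Q\varepsilon_0]$. The coordinates of the center are eventually monotone and bounded by $r$, so the center has variation $O(r(\varepsilon_0))$ on that interval. Lemma 5 now contradicts $\Lambda/r\to\infty$. This proves (4.6).

Let $z\in B_R$ with $0<\varepsilon=\|F(z)\|\le1$, and put $r=\max(\|z\|,\varepsilon^\theta)$. The orbit of $z$ stays within distance $r$ of the origin, where $F$ vanishes. Put $\varepsilon_i=2^{-i}\varepsilon$. By Lemma 4 and (4.6), at most $Cr/\varepsilon_i$ terms of the orbit satisfy $\varepsilon_i/2<\|F\|\le\varepsilon_i$. Thus $\Phi(z)\le Cr\sum_i\varepsilon_i=2Cr\varepsilon$. □

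## 5. Examples of perturbation

All constrained methods below start in $Z$. Consider first the method (1.2). As in [10], the choice of the cone and convexity give, for $w\in Z$,

$$\langle d^k,z^k-w\rangle\le\langle g^k,w-z^k\rangle\le\psi(w,\zeta^k)-E_k. \tag{5.1}$$

By the definition of $A$,

$$\psi(w,\zeta)\le-\langle v,\zeta-w\rangle\qquad\text{for }v\in A(w),\ \zeta\in Z. \tag{5.2}$$

Expanding $\|z^k+\tau_kd^k-w\|^2$ now gives (A1), with $\beta_k=0$ and $e_k=(1-\gamma/2)E_k$.

Taking $w=\zeta^k$ in (5.1) gives $E_k\le\|d^k\|\,\|z^k-\zeta^k\|$, so $\tau_k\le\gamma\|z^k-\zeta^k\|^2/E_k$. Condition (A2) therefore reduces to

$$\|z-\zeta\|^2+\|F(z)\|^2\le C\,\psi(z,\zeta). \tag{5.3}$$

We shall also use the estimate

$$\|F(z)\|\le\|z-p\|+2\|v\|\qquad\text{for }v\in A(p), \tag{5.4}$$

which follows from $F(p+v)=v$.

**Example 1:** *Gradient perturbations*

Let $G=(\nabla_xL,-\nabla_yL)$ be $\lambda$-Lipschitz on $Z$, and let $\zeta=[z-\alpha G(z)]_Z$ with $0<\alpha<2/\lambda$. Then
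$$\psi(z,\zeta)\ge\langle G(z),z-\zeta\rangle-\tfrac\lambda2\|z-\zeta\|^2\ge\big(\tfrac1\alpha-\tfrac\lambda2\big)\|z-\zeta\|^2 .$$
Since $(z-\zeta)/\alpha+G(\zeta)-G(z)\in A(\zeta)$, inequality (5.4) gives (5.3). If $Z=R^n$, then $\|d^k\|\le(1/\alpha+\lambda)\|z^k-\zeta^k\|$, so the stepsizes are bounded away from zero.

**Example 2:** *Proximal perturbations*

Here $L$ may be nonsmooth. For any fixed $\alpha>0$, let $\zeta$ minimize $\psi(w,z)+\|w-z\|^2/(2\alpha)$ over $w\in Z$. This problem separates in the two variables. Strong convexity gives $\psi(z,\zeta)\ge\|z-\zeta\|^2/\alpha$.

By (5.2), $\psi(Jz,z)\le-\|F(z)\|^2$. Put $s=\min(1,\alpha)$ and $w=z-sF(z)\in Z$. Convexity gives $\psi(w,z)\le-s\|F(z)\|^2$. Comparing $\zeta$ with $w$ yields $\psi(z,\zeta)\ge\frac s2\|F(z)\|^2$, so (5.3) holds.

**Corollary 1.** *Let $L$, $X$ and $Y$ be definable. With the perturbations of Example 1 or 2, and with any choice of cones and subgradients, the method (1.2) satisfies*
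$$\sum_kE_k^{3/2}<\infty,\qquad\min_{j\le k}E_j=o(k^{-2/3}).$$
*If $\inf\tau_k>0$, as in Example 1 without constraints, then the trajectory has finite length and $\min_{j\le k}E_j=o(k^{-2})$.*

**Proof.** The iterates are bounded, and $L$ is locally Lipschitz [14, Theorem 35.1]. In both examples $\|z-\zeta\|$ is at most $\alpha$ times the norm of a subgradient of $\psi(\cdot,z)$ at $z$. So $\zeta^k$ and $d^k$ are bounded, and $\tau_k\ge cE_k$ for some $c>0$. Apply Theorem 3(a), and recall that the running minimum of a summable nonnegative sequence is $o(1/k)$. □

The remaining perturbation of [10], gap maximization, is not covered, because it can violate (5.3).

**Example 3:** *Extragradient and optimistic gradient steps*

Let $A=G+N_Z$, where $G$ is monotone and $\lambda$-Lipschitz and $Z$ is any closed convex set. Consider
$$\zeta^k=[z^k-\tau\hat g^k]_Z,\qquad z^{k+1}=[z^k-\tau g^k]_Z .$$
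Adding the two projection inequalities gives, for $w\in Z$,

$$\tfrac12\|z^{k+1}-w\|^2\le\tfrac12\|z^k-w\|^2-\tfrac12\|z^k-\zeta^k\|^2-\tau\langle g^k,\zeta^k-w\rangle+\tfrac{\tau^2}2\|g^k-\hat g^k\|^2. \tag{5.5}$$

Both methods take $g^k=G(\zeta^k)$, so $\langle g^k,\zeta^k-w\rangle\ge\langle v,\zeta^k-w\rangle$ for $v\in A(w)$. Put $\mu=\tau\lambda$.

The extragradient method takes $\hat g^k=G(z^k)$ and $\mu<1$. Then (A1) holds with $\beta_k=0$ and $\tau e_k=\frac12(1-\mu^2)\|z^k-\zeta^k\|^2$.

The optimistic method takes $\hat g^k=G(\zeta^{k-1})$, $\zeta^{-1}=z^0$ and $\mu<\frac12$. Put $\beta_0=0$ and $\beta_{k+1}=\frac{\mu^2}2\|\zeta^k-\zeta^{k-1}\|^2$. Since the projection is nonexpansive, $\|z^k-\zeta^{k-1}\|^2\le2\beta_k$. Hence
$$2\beta_{k+1}\le2\mu^2\|z^k-\zeta^k\|^2+4\mu^2\beta_k,$$
and (A1) holds with $\tau e_k=(1-4\mu^2)\big(\frac12\|z^k-\zeta^k\|^2+\beta_k\big)$.

In both cases (A2) follows from (5.4), because $(z^k-\zeta^k)/\tau+G(\zeta^k)-\hat g^k\in A(\zeta^k)$.

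Define the residual $\mathcal R(z)=\min\{\|v\|:v\in A(z)\}$. For problem (1.1) with bounded $Z$, the duality gap at $z$ is at most $\mathcal R(z)\operatorname{diam}Z$, by (5.2).

**Corollary 2.** *If $G$ and $Z$ are definable, both methods of Example 3 have trajectories of finite length, and $\mathcal R(z^k)=o(1/k)$. Under the error bound of Theorem 3(b), $\mathcal R(z^k)=O(k^{-1/(1-\theta)})$.*

**Proof.** Put $m_k=\mathcal R(z^k)$ for the extragradient method, and
$$m_k=\big(\mathcal R(z^k)^2+\|G(z^k)-G(\zeta^{k-1})\|^2\big)^{1/2}$$
for the optimistic method. Cai, Oikonomou and Zheng [6] prove that $m_k$ is nonincreasing, for $\tau\lambda<1$ and $\tau\lambda<\frac12$ respectively.

We have $(z^k-z^{k+1})/\tau+G(z^{k+1})-G(\zeta^k)\in A(z^{k+1})$. So (3.2) and (A2) give $m_{k+1}\le C\sqrt{e_k}$. By Theorem 3(a), the nonincreasing sequence $m_k$ is summable, hence $o(1/k)$. The last assertion follows from Theorem 3(b). □

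**Example 4:** *Sampled perturbations*

Let the monotone operator $G$ be the average of finitely many $\lambda$-Lipschitz maps $G_i$. The method of Alacaoglu and Malitsky [1] keeps an iterate $a$ and a snapshot $b$. With $0<p<1$, $\bar a=(1-p)a+pb$ and a uniformly drawn index $i$, it sets
$$\zeta=[\bar a-\tau G(b)]_Z,\qquad a^+=\big[\bar a-\tau\big(G(b)+G_i(\zeta)-G_i(b)\big)\big]_Z .$$
It then replaces $b$ by $a^+$ with probability $p$. Assume $\tau^2\lambda^2<p$.

Put $U=\frac{1-p}2\|a-w\|^2+\frac12\|b-w\|^2$. Use (5.5) with $\bar a$ in place of $z^k$, noting that $\|\bar a-w\|^2-\|\bar a-\zeta\|^2$ is affine in $\bar a$. For $v\in A(w)$ this gives
$$\mathbb E_kU^+\le U-\tau\langle v,\zeta-w\rangle-\tfrac{1-p}2\|a-\zeta\|^2-\tfrac{p-\tau^2\lambda^2}2\|b-\zeta\|^2 .$$

Now $U/(2-p)=\frac12\|z-w\|^2+\beta$, where $z=((1-p)a+b)/(2-p)$ and $\beta$ is a positive constant times $\|a-b\|^2$. So (A1) holds with stepsize $\tau/(2-p)$, and (A2) follows as in Example 3. For definable $G$ and $Z$, Theorem 3(a) and $\|a^k-z^k\|\le C\sqrt{e_k}$ show that the iterates $a^k$ have finite length almost surely.

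## 6. Sharpness

**The exponents.** Let $p\ge4$ be even, and take $L=x_1+x_2^p/p$, $X=[0,\infty)\times[-1,1]$ and $Y=\{0\}$. Run (1.2) with gradient perturbations and with the whole space as the cone. Start at $x_1=0$ and a small $x_2>0$. Then $x_1$ stays zero, $E_k\sim\alpha x_2^{2p-2}$, and each step decreases $x_2$ by $(\gamma\alpha+o(1))x_2^{3p-3}$. Hence
$$E_k\asymp k^{-(2p-2)/(3p-4)} .$$
Letting $p$ grow shows that the exponent $3/2$ in Corollary 1 cannot be lowered.

If the variable $x_1$ is removed, then $\tau_k\to\gamma\alpha$ and $x_2^k\asymp k^{-1/(p-2)}$. The error bound holds with $\theta=1/(p-1)$, so both rates of Theorem 3(b) are attained.

**Definability.** The function
$$\max_{|u|\le2}\ \min_{|v|\le2}\ (ux+vy+uv)$$
is convex-concave and Lipschitz on $R^2$, and it equals $-xy$ for $|x|,|y|\le2$. Convolve it with a smooth radial probability density supported in the unit disc. The result $\phi$ is convex-concave, has bounded first and second derivatives, and equals $-xy$ on the unit disc.

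Put $r_0=\frac12$, $r_{j+1}=r_j^3$, $\omega_j=r_j^2$, $Z=R^2$ and
$$L(z)=\sum_{j\ge1}(\omega_{j-1}-\omega_j)\big(xy+r_j^2\phi(z/r_j)\big).$$
This function is convex-concave and has a Lipschitz gradient. Its first $j$ terms vanish on $B_{r_j}$. Hence $G(0)=0$, the map $G$ is $O(\omega_j)$-Lipschitz on $B_{r_j}$, and on that ball
$$G(z)=\omega_j(y,-x)+O(\omega_j^2r_j).$$
For large $j$ there is thus no saddle point in the annulus $r_j/4\le\|z\|\le r_j/2$. Since $S$ is convex, $S=\{0\}$.

Run the method of Example 1, or the extragradient method, from a small $z^0\ne0$. Each component of $g^k$ is a component of $G$ evaluated within $O(\|G(z^k)\|)$ of $z^k$. So the iterates converge to $0$ with $\|z^{k+1}\|/\|z^k\|\to1$, and they cross all small annuli.

In the $j$th annulus we have $g^k=\omega_j(y^k,-x^k)+O(\omega_j^2r_j)$. Consequently
$$\|z^k\|-\|z^{k+1}\|\le C\omega_j\|z^{k+1}-z^k\| .$$
Crossing this annulus takes a path of length at least $c\,r_j/\omega_j=c/r_j$, with $c>0$. The trajectory therefore has infinite length, although the stepsizes are bounded away from zero. Thus Theorem 3(a) fails without definability, even in the plane and with a Lipschitz gradient.
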